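# LIPSCHITZ MULTIOBJECTIVE OPTIMIZATION PROBLEMS WITHOUT APPROXIMATE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadhi's multiplier rule for Lipschitz set-valued problems assumes a finite-dimensional objective space and Dien's Cl-property. We show that without these two assumptions the rule fails even in approximate form, with the residual measured in norm. The example maps $\ell_1$ to the weakly compact convex subsets of a separable Hilbert space. With unbounded closed convex values, it can be realized in every infinite-dimensional Banach space, for every pointed closed convex cone with nonempty interior. On separable domains, norm compact values or a finite-dimensional objective space restore the approximate rule.

**2020 Mathematics Subject Classification:** Primary 90C29; Secondary 49J52, 49J53.

**Key words and phrases:** Set-valued optimization, support function, Clarke subdifferential, approximate multiplier rule, Cl-property.

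## 1. INTRODUCTION

A mapping with closed convex values is determined by its support function $C_F(y^*,x)=\sup_{y\in F(x)}\langle y^*,y\rangle$. Since the work of Dien [3, 4], this has been used to express optimality conditions for set-valued problems through subgradients of real functions. Consider the problem

$$(P):\quad \min F(x),\quad x\in X,$$

where $X,Y$ are Banach spaces, $F:X\rightrightarrows Y$ is locally Lipschitz with nonempty closed convex values, and $Y$ is ordered by a cone $Y^+$. Gadhi [5, Theorem 1] associates with each weak local Pareto minimal point $(\bar x,\bar y)$ a nonzero $y^*$ in the negative polar of $Y^+$ such that

$$0\in\partial C_F(y^*,\cdot)(\bar x),\qquad C_F(y^*,\bar x)=\langle y^*,\bar y\rangle. \tag{1}$$

He assumes that $\dim Y<\infty$, that the dual ball of $X$ is weak\* sequentially compact, and that $F$ has the Cl-property, a closedness condition on $(y^*,x)\mapsto\partial C_F(y^*,\cdot)(x)$. The second assumption holds whenever $X$ is separable.

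Assumptions of this kind usually serve to pass to a limit. One would therefore expect (1) to survive without them, at nearby points and up to a small error. The related results known to us do not decide this. Zheng and Ng [12] obtain multiplier rules in general Banach spaces, but in terms of coderivatives. The formulas for supremum functions of Clarke [2, Theorem 2.8.2], Mordukhovich and Nghia [9] and Pérez-Aros [10] combine subgradients belonging to different indices and take weak\* closures. Examples in which the partial Clarke subdifferential is not closed, such as that of Koren and Taitler [7], show only that stationarity can be lost in the limit.

We prove that the expectation is false. Theorem 1 gives a Lipschitz mapping from $\ell_1$ into a Hilbert space, with weakly compact convex values and a sharp minimizer at the origin, such that

$$d\big(0,\partial C_F(y^*,\cdot)(x)\big)\ge\|y^*\|/30$$

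for every $y^*$ in the polar cone and every $x$ in the open unit ball. Theorem 2 carries the failure, with unbounded values, to every infinite-dimensional objective space. Theorem 3 shows that these examples are sharp. For separable $X$, the approximate rule holds if the values are norm compact, if $\dim Y<\infty$, or if $Y$ is separable and $F$ has the Cl-property.

The construction borrows two classical objects. One is the game "name the larger integer", which has no value (Wald [11]); we use it to remove critical points. The other is the Mazur map [8] from $\ell_2$ onto $\ell_1$. Combining them destroys concavity in the multiplier, and the main step is to recover it by means of an indefinite quadratic form.

Section 2 fixes the notation and builds three auxiliary functions. The examples are in Section 3 and the positive results in Section 4. Section 5 treats a scalar program with an inclusion constraint.

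## 2. PRELIMINARIES

Throughout, $Y\neq\{0\}$, and $Y^+$ is a pointed closed convex cone with nonempty interior and negative polar $Y^\circ$. Set-valued mappings have nonempty closed convex values, and their Lipschitz continuity refers to the Hausdorff distance. The barrier cone $Y_F^*=\{y^*:C_F(y^*,x)<\infty\}$ of a locally Lipschitz $F$ does not depend on $x$. We write $a_+=\max\{a,0\}$.

A pair $(\bar x,\bar y)$ with $\bar y\in F(\bar x)$ is a *weak local Pareto minimal point* if $(F(x)-\bar y)\cap-\operatorname{Int}Y^+=\emptyset$ for all $x$ near $\bar x$. It is *global* if this holds for all $x$. It *admits approximate multipliers* if for every $\varepsilon>0$ there are $x\in X$, a unit vector $y^*\in Y^\circ\cap Y_F^*$ and $x^*\in\partial C_F(y^*,\cdot)(x)$ with

$$\|x-\bar x\|\le\varepsilon,\qquad\|x^*\|\le\varepsilon,\qquad|C_F(y^*,x)-\langle y^*,\bar y\rangle|\le\varepsilon. \tag{2}$$

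Here $\partial$ is the Clarke subdifferential. The *Cl-property* means that $x^*\in\partial C_F(y^*,\cdot)(x)$ whenever $x_n^*\in\partial C_F(y_n^*,\cdot)(x_n)$, $x_n\to x$ in norm, and $x_n^*\to x^*$, $y_n^*\to y^*$ in the weak\* topologies.

**Example 2.1.** Without the Cl-property, (1) fails already in the plane, so (2) is the natural target. Let $Y^+=\{(\alpha,u)\in\mathbb R^2:\alpha\ge|u|\}$ and $F(t)=\{(t+2|t|-2tu,u):|u|\le1\}$. Then
$$-C_F(-(1,\lambda),t)=t+2|t|-|\lambda-2t|.$$
Taking $\lambda=2t$ shows that $(0,0)$ is a weak local Pareto minimal point. The second condition in (1) forces $\lambda=0$, and then the support function is $-t$.

Let $f^\circ(x;h)$ be the Clarke directional derivative of a locally Lipschitz function. We call $f$ *$c$-steep at $x$* if $f^\circ(x;h)\le-c\|h\|$ for some $h\ne0$. We say *along $X_1$* if $h$ can be taken in the subspace $X_1$. Steepness implies $\|x^*\|\ge c$ for all $x^*\in\partial f(x)$. Since $(-f)^\circ(x;h)=f^\circ(x;-h)$, it is unchanged when $f$ is replaced by $-f$. If $f$ is convex on all lines parallel to $h$, monotonicity of difference quotients gives

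$$f^\circ(x;h)\le f(x+h)-f(x). \tag{3}$$

Let $S=\{\delta\in\ell_1:\delta_n\ge0,\ \sum\delta_n=1\}$. For $\xi\in\ell_1$, $m\in c_0$ and $s\ge0$ put

$$W(\xi,m,s)=\sup_{\delta\in S}\{\langle\delta,m\rangle-\|\xi-s\delta\|_1\}+2(\|m\|_\infty-s)_+ .$$

This function is concave and 1-Lipschitz in $\xi$, convex and 3-Lipschitz in $m$, and 3-Lipschitz in $s$. For $s>0$ it is a version of Wald's game in which one of the players can always gain at a fixed rate.

**Proposition 2.1.** *Let $s>0$.*

(i) *If $\|\xi\|_1>3s$, then $W(0,m,s)-W(\xi,m,s)\ge\|\xi\|_1/3$.*

(ii) *If $\|\xi\|_1\le3s$, then there is $\xi'\ne\xi$ with $W(\xi',m,s)-W(\xi,m,s)\ge\|\xi'-\xi\|_1/9$, or there is $m'\neq m$ with $W(\xi,m,s)-W(\xi,m',s)\ge\|m'-m\|_\infty/9$.*

*Proof.* The difference in (i) is at least $\|\xi\|_1-2s$, which proves (i).

In (ii), if $\|m\|_\infty>3s$, take $m'=0$: the difference is at least $\|m\|_\infty-2s$. Otherwise let $\xi^N=se_N$ and $m^N=-s(e_1+\dots+e_N)$, where $e_n$ are the unit vectors. Taking $\delta=e_N$ gives $W(\xi^N,m,s)\ge m_N$. For $\delta\in S$ and $\beta=\sum_{n>N}\delta_n$ we have
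$$\langle\delta,m^N\rangle=-s(1-\beta),\qquad\|\xi-s\delta\|_1\ge s\beta-\sum_{n>N}|\xi_n|.$$
Hence $W(\xi,m^N,s)\le-s+\sum_{n>N}|\xi_n|$. For large $N$, therefore,
$$W(\xi^N,m,s)-W(\xi,m^N,s)>8s/9 .$$
So one of the two differences in (ii), with $\xi'=\xi^N$ or $m'=m^N$, exceeds $4s/9$. Both displacements have norm at most $4s$. □

The Mazur map $\nu(\mu)=(\mu_n|\mu_n|)_n$ is a bijection of $\ell_2$ onto $\ell_1$. It is Lipschitz on bounded sets, and $\|\nu(\mu)\|_1=\|\mu\|_2^2$. We need a measure of the gap between $\nu(\mu)$ and $p\in\ell_1$ that is strongly convex in $\mu$ and Lipschitz in $p$.

**Proposition 2.2.** *There is $K:\ell_2\times\ell_1\to\mathbb R$, Lipschitz on bounded sets, such that*

(i) $0\le K(\mu,p)\le5\|\nu(\mu)-p\|_1$;

(ii) *$K(\mu,p)-\frac12\|\mu\|_2^2$ is convex in $\mu$;*

(iii) $K(\mu,\cdot)^\circ(p;\nu(\mu)-p)\le0$.

*Proof.* For real $u,a$, let $q$ solve $q|q|=a$ and define the oriented integral
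$$\kappa(u,a)=2\int_q^u\max\{-5|r|,\min\{u-r,5|r|\}\}\,dr .$$
For $a\ne0$, the derivative $\partial\kappa/\partial a$ has modulus at most 5 and has the sign of $a-u|u|$. Thus $\kappa(u,\cdot)$ is 5-Lipschitz, vanishes at $u|u|$, and decreases as $a$ moves towards $u|u|$.

The set $I_u=\{r:|u-r|\ge5|r|\}$ is the interval with endpoints $-u/4$ and $u/6$. Differentiation gives
$$\frac{\partial\kappa}{\partial u}=2\int_q^u(1-\mathbf 1_{I_u})\,dr=2(u-q)-2\omega(u).$$
For $u\ge0$, $\omega(u)$ is the length of $I_u\cap[q,\infty)$. For $u\le0$, it is minus the length of $I_u\cap(-\infty,q]$. So $\omega$ is $\frac5{12}$-Lipschitz and $\kappa(u,a)-u^2/2$ is convex in $u$. Also $|\partial\kappa/\partial u|\le2|u-q|$.

Put $K(\mu,p)=\sum_n\kappa(\mu_n,p_n)$. Then (i) and (ii) hold. The derivative bounds and the Cauchy–Schwarz inequality show that $K$ is Lipschitz on bounded sets.

For (iii), let $h=\nu(\mu)-p$ and fix $N$. If $p'$ is near $p$ and $\tau>0$ is small, the step from $p'$ to $p'+\tau h$ does not increase any of the first $N$ terms of the sum. The remaining terms increase by at most $5\tau\sum_{n>N}|h_n|$. Let $N\to\infty$. □

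Let $E=\ell_1\times c_0$ with the sum norm. For $\mu\in\ell_2$, $w=(p,m)\in E$ and $s\ge0$ define

$$Q(\mu,w,s)=W(\nu(\mu)-p,m,s)-20\,(K(\mu,p)-16s)_+ .$$

**Proposition 2.3.** (i) *$Q$ is Lipschitz on bounded sets and $323$-Lipschitz in $s$.*

(ii) *For $1\le\sigma\le9$, both $Q(\mu,w,s)-\sigma\|\mu\|_2^2$ and $Q(\mu,w,0)+\sigma\|\mu\|_2^2$ are concave in $\mu$.*

(iii) *$Q(\mu,0,0)\le0$ for all $\mu$, and $Q(\mu,w,0)\ge0$ when $\nu(\mu)=p$.*

(iv) *For every $\mu$, the function $Q(\mu,\cdot,\cdot)$ is $\frac19$-steep along $E\times\{0\}$ at every $(w,s)$ with $s>0$.*

*Proof.* Parts (i) and (iii) follow from the definitions and Proposition 2.2.

The function $W(\cdot,m,s)$ is an infimum of affine functions with slopes $b$ in the unit ball of $\ell_\infty$. Each function $u\mapsto b_nu|u|-u^2$ is concave. Hence $W(\nu(\mu)-p,m,s)-\|\mu\|_2^2$ is concave in $\mu$. Since $(K-16s)_+$ is convex in $\mu$, the first assertion of (ii) follows. The second follows from
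$$Q(\mu,w,0)+9\|\mu\|_2^2=\big[W(\nu(\mu)-p,m,0)-\|\mu\|_2^2\big]-20\big[K(\mu,p)-\tfrac12\|\mu\|_2^2\big].$$

For (iv), let $\xi=\nu(\mu)-p$. If $\|\xi\|_1\le3s$, then $K(\mu,p)\le15s$, so the last term of $Q$ vanishes near $(w,s)$. The conclusion follows from Proposition 2.1(ii) and (3), applied to $-W$ in the variable $p$ or to $W$ in the variable $m$.

If $\|\xi\|_1>3s$, move $p$ in the direction $\xi$. By Proposition 2.1(i) and (3), the Clarke derivative of $-W(\nu(\mu)-p,m,s)$ in this direction is at most $-\|\xi\|_1/3$. By Proposition 2.2(iii), that of $20(K-16s)_+$ is at most $0$. Thus $-Q$, and hence $Q$, is $\frac13$-steep along $E\times\{0\}$. □

## 3. FAILURE OF THE OPTIMALITY CONDITIONS

Let $H=\mathbb R\times\ell_2\times\ell_2$ with its Hilbert norm, and let $B$ be its closed unit ball. We first treat an intermediate min–max problem.

**Proposition 3.1.** *There is a bounded Lipschitz function $\varphi:B\times\ell_1\to\mathbb R$, concave in the first variable, such that*

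(i) *$\varphi(\lambda,0)\le0$ for all $\lambda\in B$;*

(ii) *for each $x$ there is $\lambda\in B$ with $\varphi(\lambda,x)\ge\frac1{20}\min\{\|x\|,1\}$;*

(iii) *for each $\lambda\in B$, $\varphi(\lambda,\cdot)$ is $\frac1{20}$-steep at every $x$ with $\|x\|<1$.*

*Proof.* We work first in $V=\mathbb R\times E\times E$, with the sum norm. For $\lambda=(z,\mu^1,\mu^2)\in B$ put
$$\zeta=\zeta(\lambda)=z-\|\mu^1\|_2^2+\|\mu^2\|_2^2\in[-2,2].$$
For $v=(t,w^1,w^2)\in V$ with $\|v\|\le1/100$ put $s=|t|/1000$ and
$$\psi_1(\zeta,t)=\min\{2\zeta+t,\ \zeta+|t|\},\qquad \psi_2(\zeta,t)=t-5\zeta-\zeta^2+\big(5\sqrt{|t|}-|\zeta|\big)_+^2 .$$
Define $f=\min\{f_1,f_2\}$, where
$$\begin{aligned}f_1(\lambda,v)&=\psi_1(\zeta,t)+Q(\mu^1,w^1,s)+Q(\mu^2,w^2,0),\\ f_2(\lambda,v)&=\psi_2(\zeta,t)+Q(\mu^1,w^1,0)+Q(\mu^2,w^2,s).\end{aligned}$$

The last term of $\psi_2$ is nondecreasing and 25-Lipschitz as a function of $|t|$. So $f$ is bounded and Lipschitz. By Proposition 2.3(i), $f_i-\psi_i$ is $\frac13$-Lipschitz in $t$. At $t=0$ it does not depend on $i$, and therefore

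$$|(f_1-f_2)-(\psi_1-\psi_2)|\le\tfrac23|t|. \tag{4}$$

For $|\zeta|\le5\sqrt{|t|}$ we have

$$\psi_2(\zeta,t)=t+25|t|-5\zeta-10\sqrt{|t|}\,|\zeta|. \tag{5}$$

Since $\sqrt{|t|}\le1/10$, this gives

$$\psi_1(3|t|,t)=4|t|,\quad\psi_2(3|t|,t)\ge6|t|,\quad\psi_1(5|t|,t)=6|t|,\quad\psi_2(5|t|,t)\le|t|. \tag{6}$$

*Concavity.* On $[-2,2]$, the function $\psi_1(\cdot,t)$ is concave with slopes in $[1,2]$. By (5) and its definition, $\psi_2(\cdot,t)$ is concave with slopes in $[-9,-1]$. Hence $f_1(\cdot,v)$ is an infimum of functions
$$\text{const}+\sigma z+\big[Q(\mu^1,w^1,s)-\sigma\|\mu^1\|_2^2\big]+\big[Q(\mu^2,w^2,0)+\sigma\|\mu^2\|_2^2\big],$$
and $f_2(\cdot,v)$ is an infimum of functions
$$\text{const}-\sigma z+\big[Q(\mu^1,w^1,0)+\sigma\|\mu^1\|_2^2\big]+\big[Q(\mu^2,w^2,s)-\sigma\|\mu^2\|_2^2\big],$$
with $1\le\sigma\le9$. All of these are concave by Proposition 2.3(ii). So $f(\cdot,v)$ is concave.

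*Values.* We have $\psi_1(\zeta,0)\le0$ for $\zeta\le0$ and $\psi_2(\zeta,0)\le0$ for $\zeta\ge0$. With Proposition 2.3(iii), this gives $f(\lambda,0)\le0$.

Given $v$, write $w^i=(p^i,m^i)$ and choose
$$\mu^i=\nu^{-1}(p^i),\qquad z=3|t|+\|p^1\|_1-\|p^2\|_1 .$$
Then $\|\lambda\|^2\le(3/100)^2+1/100<1$ and $\zeta=3|t|$. By (6) and Proposition 2.3(iii), $f(\lambda,v)\ge4|t|-|t|/3\ge0$.

*Steepness.* Fix $\lambda\in B$ and $v$ with $\|v\|<1/100$. We show that $f(\lambda,\cdot)$ is $\frac19$-steep at $v$. Note that $\psi_1-\psi_2$ is increasing in $\zeta$. The following cases cover all possibilities.

- Suppose $\zeta\le0$. For all $t$ we have $\psi_1=2\zeta+t$, and comparison with $\zeta=0$ gives $\psi_1-\psi_2\le-25|t|$. By (4), $f=f_1$. So $f$ increases in $t$ at rate at least $2/3$.

- Suppose $\zeta>0$ and $t=0$. Then $f_2<f_1$ near $v$, and $\psi_2=t-5\zeta-\zeta^2$ for small $|t|$. Near $v$, $f$ increases in $t$ at rate at least $2/3$.

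- Suppose $t>0$. Both $\psi_i$ increase in $t$ at rate at least 1. Near $v$, $f$ increases in $t$ at rate at least $2/3$.

- Suppose $t<0$ and $f_1(\lambda,v)=f_2(\lambda,v)$. By (4) and (6), $3|t|<\zeta<5|t|$, and these inequalities persist near $v$. There $\psi_1=\zeta+|t|$, and (5) gives $\partial\psi_2/\partial t=-24+5\zeta/\sqrt{|t|}<-1$. Near $v$, $f$ decreases in $t$ at rate at least $2/3$.

- Suppose $t<0$ and $f_1(\lambda,v)\ne f_2(\lambda,v)$. Then $f$ coincides near $v$ with one $f_i$. The only term of $f_i$ involving $w^i$ is $Q(\mu^i,w^i,s)$, and $s>0$. Proposition 2.3(iv) applies.

*Passage to $\ell_1$.* Since $V$ is separable, the Banach–Mazur theorem gives a linear map $T:\ell_1\to V$ that carries the open unit ball onto the open unit ball. Let $\pi(x)=x/\max\{1,\|x\|\}$ and
$$\varphi(\lambda,x)=100\,f\big(\lambda,T\pi(x)/100\big)+\|\pi(x)\|/20 .$$
Only (iii) remains to be checked. Let $\|x\|<1$, and let $h$ be a direction of $\frac19$-steepness of $f(\lambda,\cdot)$ at $Tx/100$. Choose $k$ with $Tk=h$ and $\|k\|\le\frac{10}9\|h\|$. Then
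$$\varphi(\lambda,\cdot)^\circ(x;k)\le-\|h\|/9+\|k\|/20\le-\|k\|/20.\qquad\square$$

**Theorem 1.** *Let $Y=\mathbb R\times H$ with its Hilbert norm, ordered by $Y^+=\{(\alpha,u):\alpha\ge\|u\|\}$. There is a Lipschitz mapping $F:\ell_1\rightrightarrows Y$ with weakly compact convex values such that:*

(i) *$(0,0)$ is a weak global Pareto minimal point of $(P)$, and $d(y,-Y^+)\ge\frac1{30}\min\{\|x\|,1\}$ whenever $y\in F(x)$;*

(ii) *$\|x^*\|\ge\frac1{30}\|y^*\|$ whenever $\|x\|<1$, $y^*\in Y^\circ$ and $x^*\in\partial C_F(y^*,\cdot)(x)$.*

*In particular, $(0,0)$ does not admit approximate multipliers.*

*Proof.* Let $M$ bound both $|\varphi|$ and its Lipschitz constant. Put
$$g(u,x)=\sup_{\lambda\in B}\{\varphi(\lambda,x)-\langle\lambda,u\rangle\},\qquad F(x)=\{(\alpha,u):\|u\|\le M,\ g(u,x)\le\alpha\le2M\}.$$
For $\|u\|\le M$ we have $|g|\le2M$. Thus $F(x)$ is nonempty, closed, convex and bounded, hence weakly compact. If $(\alpha,u)\in F(x)$, then $(\max\{\alpha,g(u,x')\},u)\in F(x')$. So $F$ is $M$-Lipschitz. Proposition 3.1(i) gives $0\in F(0)$.

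The function $\varphi(\cdot,x)$ has an $M$-Lipschitz concave extension to $H$. Hence it has a supergradient $u$ with $\|u\|\le M$ at each $\lambda\in B$, and for this $u$ we have $g(u,x)+\langle\lambda,u\rangle=\varphi(\lambda,x)$. Consequently

$$\min_{y\in F(x)}\langle(1,\lambda),y\rangle=\varphi(\lambda,x)\qquad(\lambda\in B). \tag{7}$$

The functional $(1,\lambda)$ has norm at most $\sqrt2$. It is nonpositive on $-Y^+$ and negative on $-\operatorname{Int}Y^+$. Since $20\sqrt2<30$, (7) and Proposition 3.1(ii) give (i).

Every $y^*\in Y^\circ$ has the form $-\theta(1,\lambda)$ with $\theta\ge0$ and $\lambda\in B$. Then $C_F(y^*,\cdot)=-\theta\varphi(\lambda,\cdot)$, and Proposition 3.1(iii) gives (ii). □

The setting of [5] allows unbounded values with a closed barrier cone. In that class, the geometry of $Y$ and $Y^+$ plays no role.

**Theorem 2.** *Let $Y$ be any infinite-dimensional Banach space, and let $Y^+$ be any pointed closed convex cone with nonempty interior. There are $c>0$ and a Lipschitz mapping $F:\ell_1\rightrightarrows Y$, with closed convex values and closed barrier cone $Y_F^*\subset Y^\circ$, such that $(0,0)$ is a weak global Pareto minimal point and*
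$$\|x^*\|\ge c\|y^*\|\quad\text{whenever }\|x\|<1,\ y^*\in Y_F^*,\ x^*\in\partial C_F(y^*,\cdot)(x).$$

*Proof.* Fix a unit vector $e\in\operatorname{Int}Y^+$. The set

$$\Lambda=\{\ell\in-Y^\circ:\langle\ell,e\rangle=1\} \tag{8}$$

is convex and weak\* compact, and it generates $-Y^\circ$. It separates the points of $Y$ because $Y^+$ is pointed. So it contains a linearly independent sequence $(\ell_n)_{n\ge1}$.

Let $\ell_0=\sum_{n\ge1}2^{-n}\ell_n$. Every $b$ in the infinite-dimensional span of the vectors $\ell_n-\ell_1$ satisfies $\ell_0\pm\tau b\in\Lambda$ for small $\tau>0$. Choose inductively $b_n$ in this span and $y_n\in Y$ so that
$$\ell_0\pm b_n\in\Lambda,\qquad\langle b_n,y_k\rangle=0\ \ (k<n),\qquad\langle b_n,y_n\rangle\ne0 .$$
Let $\lambda_n$ be the coordinates of $\lambda\in B$ in an orthonormal basis of $H$, and put
$$A\lambda=\sum_{n\ge1}2^{-n}(\ell_0+\lambda_nb_n).$$
The map $A:B\to\Lambda$ is affine and weak-to-norm continuous. It is injective: if $n$ is the first index with $\lambda_n\neq\lambda_n'$, then $\langle A\lambda-A\lambda',y_n\rangle\ne0$.

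For $\theta\ge0$ and $\lambda\in B$ set $\gamma_x(-\theta A\lambda)=-\theta\varphi(\lambda,x)$, and set $\gamma_x=+\infty$ elsewhere on $Y^*$. This function is proper and sublinear. Suppose a net $-\theta_iA\lambda^i$ converges weak\*. Evaluation at $e$ shows that $\theta_i$ converges, and a subnet of $\lambda^i$ converges weakly in $B$. Since $\varphi(\cdot,x)$ is bounded and weakly upper semicontinuous, $\gamma_x$ is weak\* lower semicontinuous and its domain is weak\* closed.

By the Fenchel–Moreau theorem, $\gamma_x$ is the support function of the nonempty closed convex set
$$F(x)=\{y\in Y:\langle A\lambda,y\rangle\ge\varphi(\lambda,x)\ \text{for all }\lambda\in B\}.$$
With $M$ as before, $F(x)+M\|x-x'\|e\subset F(x')$, so $F$ is Lipschitz. Parts (i) and (ii) of Proposition 3.1 give the minimality of $(0,0)$. Part (iii) gives the estimate, with $1/c=20\sup_{\ell\in\Lambda}\|\ell\|$. □

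*Remark 3.1.* Proposition 2.1 relies on the nonreflexivity of $\ell_1$. We do not know whether the domain in Theorem 1 can be a Hilbert space.

## 4. SHARPNESS

The next proposition combines a descent argument, in the spirit of Chang's deformation lemma [1], with a fixed point theorem.

**Proposition 4.1.** *Let $X$ be separable, let $D\subset Y^*$ be nonempty, convex and weak\* compact, let $r,\varepsilon>0$, and let $U=\{x:\|x\|<2r\}$. Suppose that $\Phi:D\times U\to\mathbb R$ is concave and weak\* continuous in $\ell\in D$, and Lipschitz in $x$ uniformly in $\ell$. Suppose also that $\Phi(\cdot,0)\le0$ and*
$$\max_D\Phi(\cdot,x)\ge-\varepsilon r/2\qquad(\|x\|\le r).$$
*Then there are $\ell\in D$, $x$ with $\|x\|\le r$, and $x^*\in\partial\Phi(\ell,\cdot)(x)$ with $\|x^*\|\le\varepsilon$.*

*Proof.* Suppose not. By weak\* separation, for each $\ell\in D$ and $\|x\|\le r$ there is a unit vector $h$ with $\Phi(\ell,\cdot)^\circ(x;h)<-\varepsilon$.

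Consider the triples $(a,\rho,h)$ in which $a$ belongs to a fixed countable dense subset of $X$, $\rho>0$ is rational, $\|a\|+2\rho<2r$, and $h$ belongs to a fixed countable dense subset of the unit sphere. For each $(\ell,x)$ as above, one of these triples satisfies $\|x-a\|<\rho$ and

$$\Phi(\ell,x'+sh)\le\Phi(\ell,x')-\varepsilon s\qquad(\|x'-a\|\le\rho,\ 0\le s\le\rho). \tag{9}$$

List the triples as $(a_k,\rho_k,h_k)$, each occurring infinitely often. Let $D_k$ be the closed set of those $\ell$ for which the $k$th triple satisfies (9).

Starting from $\eta_0=0$ and $\tau_0=0$, we construct continuous maps $\eta_k:D\to X$ and $\tau_k:D\to[0,r]$ with

$$\|\eta_k(\ell)-\eta_{k-1}(\ell)\|=\tau_k(\ell)-\tau_{k-1}(\ell),\qquad\Phi(\ell,\eta_k(\ell))+\varepsilon\tau_k(\ell)<\varepsilon r/4. \tag{10}$$

Put $s_k=\min\{\rho_k,r-\tau_{k-1}\}$. Let $O_k$ be the set of $\ell$ at which
$$\Phi(\ell,\eta_{k-1}+\theta s_kh_k)+\varepsilon(\tau_{k-1}+\theta s_k)<\varepsilon r/4\quad\text{for all }\theta\in[0,1].$$
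This set is open because $\Phi$ is jointly continuous. By (9), it contains the closed set $C_k=\{\ell\in D_k:\|\eta_{k-1}(\ell)-a_k\|\le\rho_k\}$. Take a continuous $\theta_k:D\to[0,1]$ equal to 1 on $C_k$ and to 0 outside $O_k$. Then $\eta_k=\eta_{k-1}+\theta_ks_kh_k$ and $\tau_k=\tau_{k-1}+\theta_ks_k$ satisfy (10).

Fix $\ell$. By (10), $\eta_k(\ell)$ converges to some $x$ with $\|x\|\le r$. Take a triple $(a,\rho,h)$ for $(\ell,x)$. At all its sufficiently late occurrences we have $\ell\in C_k$, so $\tau_k(\ell)-\tau_{k-1}(\ell)=\min\{\rho,r-\tau_{k-1}(\ell)\}$. Hence $\tau_k(\ell)\uparrow r$.

By Dini's theorem, $\tau_k\ge3r/4$ on $D$ for some $k$. Then $\Phi(\ell,\eta_k(\ell))<-\varepsilon r/2$ for all $\ell$. The mapping $\ell\mapsto\operatorname{argmax}_D\Phi(\cdot,\eta_k(\ell))$ has a closed graph and nonempty convex values in the compact convex set $D$. By the Kakutani–Fan–Glicksberg theorem [6], it has a fixed point $\ell$. The hypothesis on $\max_D\Phi$ then fails at $x=\eta_k(\ell)$. □

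**Theorem 3.** *Let $X$ be separable and $F$ locally Lipschitz. A weak local Pareto minimal point of $(P)$ admits approximate multipliers in each of the following cases:*

(a) *the values of $F$ are norm compact;*

(b) $\dim Y<\infty$;

(c) *$Y$ is separable and $F$ has the Cl-property.*

*In case* (c), *the exact rule* (1) *holds for some nonzero $y^*\in Y^\circ$.*

*Proof.* Translate the point to $(0,0)$. Take $\Lambda$ as in (8), so that $\|\ell\|\ge1$ on $\Lambda$, and put $\Phi(\ell,x)=-C_F(-\ell,x)$. This function is concave and weak\* upper semicontinuous in $\ell$, and $\Phi(\cdot,0)\le0$. On a fixed neighborhood of $0$, each $\Phi(\ell,\cdot)$ is either identically $-\infty$ or $L$-Lipschitz, with $L\ge1$ independent of $\ell$. Shrinking the neighborhood and separating $F(x)$ from $-\operatorname{Int}Y^+$, we also have $\max_\Lambda\Phi(\cdot,x)\ge0$ there.

Given $\varepsilon>0$, choose $r\le\varepsilon/(2L)$ so that this neighborhood contains the ball of radius $2r$. Let
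$$\Lambda_0=\{\ell\in\Lambda:\Phi(\ell,0)\ge-Lr\}.$$
This set is convex and weak\* compact. For $\|x\|\le r$ we have $\max_{\Lambda_0}\Phi(\cdot,x)\ge0$ and $|\Phi(\cdot,x)|\le\varepsilon$ on $\Lambda_0$. So any application of Proposition 4.1 with $D\subset\Lambda_0$ yields (2), with $y^*=-\ell/\|\ell\|$.

In case (a), $\Phi(\cdot,x)$ is weak\* continuous on $\Lambda$, and we take $D=\Lambda_0$.

In case (b), take $D=(1-\theta)\Lambda_0+\theta\ell'$, where $\ell'$ lies in the relative interior of $\Lambda_0$ and $0<\theta<\min\{1,r/4\}$. Then $D$ lies in that relative interior, where finite concave functions are continuous. By concavity, $\max_D\Phi(\cdot,x)\ge-\varepsilon r/4$ for $\|x\|\le r$.

In case (c), let $X_n$ be increasing finite-dimensional subspaces with dense union, and let $\varepsilon=1/n$. By compactness, there is a polytope in $\Lambda_0$ over which $\max\Phi(\cdot,x)\ge-\varepsilon r/4$ for all $x\in X_n$ with $\|x\|\le r$. Shrink it as in (b), which loses at most a further $\varepsilon r/4$, and apply Proposition 4.1 on $X_n$.

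The subgradient so obtained is dominated on $X_n$ by the Clarke derivative taken in $X$. By the Hahn–Banach theorem it extends to a Clarke subgradient on $X$. We obtain $x_n\to0$, $\ell_n\in\Lambda$ and $x_n^*\in\partial\Phi(\ell_n,\cdot)(x_n)$ with
$$\|x_n^*\|\le L,\qquad\|x_n^*|_{X_n}\|\le1/n,\qquad\Phi(\ell_n,0)\to0 .$$
Thus $x_n^*\to0$ weak\*. A subsequence of $(\ell_n)$ converges weak\* to some $\ell\in\Lambda$. Upper semicontinuity gives $\Phi(\ell,0)=0$, and the Cl-property gives (1) with $y^*=-\ell$. □

By (a), weak compactness cannot be strengthened to norm compactness in Theorem 1. By (c), the mapping of Theorem 1 necessarily lacks the Cl-property. Theorems 2 and 3(b) give a characterization.

**Corollary 1.** *For a Banach space $Y$ ordered as in Section 2, the following are equivalent:*

(i) $\dim Y<\infty$;

(ii) *for every separable Banach space $X$ and every locally Lipschitz $F:X\rightrightarrows Y$ with closed convex values, all weak local Pareto minimal points admit approximate multipliers.*

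## 5. APPLICATION

Take $F$ and $Y^+$ from Theorem 1. Let $e=(1,0)$ and $G(x,\tau)=F(x)-\tau e$. On $\ell_1\times\mathbb R$ with the sum norm, consider

$$(P^*):\quad\min\tau\quad\text{subject to}\quad G(x,\tau)\cap-Y^+\ne\emptyset .$$

This problem has a single linear objective. Nevertheless, the Fritz John rule of [5, Corollary 1] has no approximate counterpart for it.

**Corollary 2.** *The origin is the unique solution of $(P^*)$. For all $\|x\|<1$, $\tau\in\mathbb R$, $\theta_0\ge0$ and $z^*\in Y^\circ$,*
$$d\big(0,\ (0,-\theta_0)+\partial C_G(z^*,\cdot)(x,\tau)\big)\ge\frac{\theta_0+\|z^*\|}{61}.$$

*Proof.* The origin is feasible. If $y\in F(x)$ and $y-\tau e\in-Y^+$, then $\tau\ge0$ by weak minimality. Hence $\tau\ge d(y,-Y^+)\ge\frac1{30}\min\{\|x\|,1\}$, which proves the first assertion.

Write $z^*=-\theta(1,\lambda)$. Then $C_G(z^*,(x,\tau))=C_F(z^*,x)+\theta\tau$. So an element of the set in the statement has the form $(x^*,\theta-\theta_0)$ with $x^*\in\partial C_F(z^*,\cdot)(x)$. Let $\rho$ be its norm. Theorem 1(ii) gives $\|z^*\|\le30\rho$, and then $\theta_0\le\theta+\rho\le\|z^*\|+\rho\le31\rho$. □

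*Remark 5.1.* The constraint $F(x)\cap-Y^+\ne\emptyset$ holds at $x=0$. By Theorem 1(ii), it satisfies a regularity condition of the type used by Dien [4], uniformly on the open unit ball. Yet $(F(x)+\tau e)\cap-Y^+$ is empty for every $x$ and every $\tau>0$. For Lipschitz mappings between separable spaces, uniform regularity of the support function alone therefore does not ensure that a slightly perturbed constraint is solvable.
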